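# Minimax Limits of Learning-Rate Adjustment: Reproducing a Federated Averaging Round with Unequal Computing Powers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Devices in wireless federated learning can rarely afford equally many local steps. The FLARE framework rescales their learning rates so that the aggregate imitates a round in which all $M$ devices take $\bar\tau$ steps of size $\eta$. This paper determines, up to universal constants, the smallest mean squared error with which any scheme can imitate that round. We assume mean-square $L$-smooth losses, stochastic gradients with bounded second moments, $\lambda=L\eta\bar\tau\le1$, and a model dimension at least of order $\ln(M\bar\tau)$.

For gradient budgets $\bar\tau/2\ge\tau_1\ge\dots\ge\tau_M\ge1$, the answer depends on how budgets are paired with data. Under worst-case pairing, FLARE is optimal, and part of its error cannot be averaged out even with unlimited communication. Under random pairing, the normalized minimax error is of order $\sum_k(M^{-2}+\lambda^2k^{-2})/\tau_k$. A multilevel scheme attains it with one upload per device and can beat FLARE by a factor of order $M$. If a total of $N\in[2,M\bar\tau]$ gradients can instead be scheduled freely and adaptively, the minimax error is of order $(1+\lambda\ln\Lambda)^2/N$, where $\Lambda=\min\{N,M,\bar\tau,M\bar\tau/N\}$.

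## I. Introduction

Wireless networks connect many devices whose data are useful for training but costly to collect. Federated learning leaves these data in place. In each round of FedAvg [1], the selected devices run stochastic gradient descent (SGD) from a common model, and a base station (BS) averages the results. Under a common deadline, however, devices with different processors complete different numbers of steps, which tilts the average toward the faster ones [2].

Xiao, Zhang, Ni and Wang [3] address this with FLARE. The BS announces a reference step count $\bar\tau$, and a device that can afford only $\tau_i$ steps multiplies its learning rate by $\bar\tau/\tau_i$. The aim is to approximate the round in which every device takes $\bar\tau$ steps. Their Theorem 1 bounds the mean squared error (MSE) of this substitution by $8\eta^2\bar\tau^2(g+\sigma^2)$, where $g$ bounds the squared gradient norm and $\sigma^2$ bounds the variance. This bound improves with neither the budgets nor the number of devices. We ask how small the error of the aggregate can be made, and whether adjusting learning rates suffices to reach that limit.

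### A. Related Work

As for unequal local work, FedNova [2] normalizes the uploads, and FedLin [4] uses learning rates inversely proportional to the step counts. Glasgow, Yuan and Ma [5] proved sharp bounds on the noise-induced bias of SGD iterates, which averaging does not remove. A stationary counterpart is studied in [6]. These works are the closest to our first conclusion, but their bias bounds concern particular algorithms. Optimal time complexities for unequal worker speeds appear in [7], [8], for the different task of finding stationary points.

As for approximating a trajectory, the distance between gradient descent and gradient flow is analyzed in [9]. Optimal randomized solvers for one differential equation with inexact evaluations are given in [10]. Neither work considers an average of trajectories with separate budgets.

To reduce bias, we use the multilevel Monte Carlo principle of Heinrich [11] and Giles [12]. It has been applied to SGD outputs [13] and to biased gradient oracles [14]. When variance decays as fast as cost grows, it attains root MSE $\varepsilon$ at cost $O(\varepsilon^{-2}\ln^2(1/\varepsilon))$. For Lipschitz functionals of diffusions, it is optimal up to logarithmic factors [15]. In our setting, the lower bound includes the logarithms.

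Our lower bound is related in spirit to limits on learning a population from few samples per individual [16]. Its proof uses the standard device of coupling with a censored oracle, as in [17].

### B. Contribution and Organization

Under the assumptions of Section II, and in dimension at least of order $\ln(M\bar\tau)$, our contributions are as follows.

- We determine the minimax error for every list of budgets in $[1,\bar\tau/2]$. One formula covers worst-case pairing, random pairing, and random pairing within known clusters. The lower bound holds for all adaptive randomized schemes, already on convex losses.
- We show that FLARE is optimal under worst-case pairing. Under random pairing, fast devices can estimate the bias of slow ones. This improves on FLARE by a factor that can reach, but not exceed, the order of $M$.
- We determine the minimax error under a total computation budget. The squared logarithm of multilevel estimation is unavoidable, even with adaptive scheduling.

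These results concern the fidelity of one round. They are not lower bounds for finding stationary points. The paper is theoretical, and its constants are not optimized.

Section II gives the model. Section III treats prescribed budgets, Section IV treats scheduling, and Section V concludes. The main proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm. For a random vector, $\|\mathbf X\|_{\rm ms}^2=\mathbb E\|\mathbf X\|^2$ and $\operatorname{Var}\mathbf X=\mathbb E\|\mathbf X-\mathbb E\mathbf X\|^2$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive universal constants.

## II. System Model

### A. Federated Learning Model

Consider one round with $M$ devices and a global model $\mathbf w_0\in\mathbb R^d$. Device $i$ has a possibly non-convex loss $f_i$ and draws i.i.d. mini-batches $\xi$, independently of the other devices. The following conditions are required for all $i$, $\mathbf x$ and $\mathbf x'$.

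**Assumption 1** (Unbiasedness and bounded second moment). $\mathbb E\nabla f_i(\mathbf x;\xi)=\nabla f_i(\mathbf x)$ and $\|\nabla f_i(\mathbf x;\xi)\|_{\rm ms}\le\nu$.

**Assumption 2** (Smoothness). $\|\nabla f_i(\mathbf x)-\nabla f_i(\mathbf x')\|\le L\|\mathbf x-\mathbf x'\|$.

**Assumption 3** (Mean-square smoothness). $\|\nabla f_i(\mathbf x;\xi)-\nabla f_i(\mathbf x';\xi)\|_{\rm ms}\le L\|\mathbf x-\mathbf x'\|$.

Fix $\bar\tau\ge2$ and a learning rate $\eta$, and put
$$T=\eta\bar\tau,\qquad\lambda=LT\in(0,1].$$
Assumptions 1 and 2 are used in [3], with $\nu^2=g+\sigma^2$. The convergence analysis there requires $\lambda\le0.58$.

Assumption 3 is additional, and it affects only one factor in our upper bounds. We set $\hat\lambda=\lambda$ when it is imposed and $\hat\lambda=1$ otherwise. It can therefore be dropped when $\lambda$ is of constant order.

Let $\mathbf Y_i(n)$ be the result of $n$ SGD steps on $f_i$ from $\mathbf w_0$ with learning rate $T/n$. The *reference round* produces
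$$\mathbf w=\frac1M\sum_{i=1}^M\mathbf Y_i(\bar\tau),$$
using its own independent mini-batches. FLARE, with unit global learning rate, replaces each $\bar\tau$ in this formula by the budget of that device.

### B. Local Computation Model

A *query* evaluates one mini-batch gradient at an arbitrary point, using a fresh or a previously drawn mini-batch. A *scheme* is any adaptive randomized procedure that makes queries and outputs a vector $\hat{\mathbf w}$. It may share every answer among all devices immediately.

The devices form known clusters. Cluster $c$ has $M_c$ devices, weight $p_c=M_c/M$, and integer budgets
$$\bar\tau\ge\tau_{c,1}\ge\dots\ge\tau_{c,M_c}\ge1.$$
The losses are fixed first. The budgets of each cluster are then assigned to its devices by an independent uniform permutation, which the scheme observes. No device may make more queries than its budget. There are two extreme cases.

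- **Worst-case pairing:** All clusters are singletons, so the data may depend arbitrarily on computing power.
- **Random pairing:** There is one cluster. This covers i.i.d. budgets, as in the experiments of [3], after conditioning on their sorted values.

In both cases we write the budgets as $\tau_1\ge\dots\ge\tau_M$.

The normalized error of a scheme is
$$\mathcal E=\sup\frac{\mathbb E\|\hat{\mathbf w}-\mathbf w\|^2}{\nu^2T^2},$$
where the supremum runs over all losses and mini-batch distributions satisfying the assumptions. Its infimum over schemes is $\mathcal E^*$. On this scale, the bound in [3, Theorem 1] equals $8$.

## III. Minimax Approximation Error

### A. Overview of Multilevel FLARE

A short run with a large learning rate is biased relative to a long run. A fast device can measure this effect on its own loss by performing runs of several lengths. The fast devices form a uniform sample of their cluster, so their measurements can correct the whole cluster.

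To reduce the noise of these measurements, we use a control variate in the manner of SVRG [18]. If $\mathbf Y_i(n)$ uses the mini-batches $\xi_0,\dots,\xi_{n-1}$, define
$$\mathbf A_i(n)=\mathbf Y_i(n)+\frac Tn\sum_{l<n}\nabla f_i(\mathbf w_0;\xi_l).$$
For $n\le n'$, let
$$\mathbf D_i(n,n')=\mathbf A_i(n')-\mathbf A_i(n).$$
This correction costs $2(n+n')$ queries and has mean $\mathbb E\mathbf Y_i(n')-\mathbb E\mathbf Y_i(n)$. Different runs always use independent mini-batches.

**Algorithm 1: Multilevel FLARE**

1. The device with budget $\tau_{c,k}$ is given the level $\ell_{c,k}=\max\{0,\lfloor\log_2(\tau_{c,k}/7)\rfloor\}$.
2. The BS broadcasts $\mathbf w_0$ and the counts $K_{c,\ell}=|\{k:\ell_{c,k}\ge\ell\}|$.
3. The device $i$ with budget $\tau_{c,k}$ uploads
$$\mathbf Y_i(2^{\ell_{c,k}})+\sum_{\ell=1}^{\ell_{c,k}}\Big(\frac{M_c}{K_{c,\ell}}-1\Big)\mathbf D_i(2^{\ell-1},2^\ell).$$
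4. The BS averages the $M$ uploads.

A device makes one query if its level is zero, and at most $7\cdot2^{\ell_{c,k}}\le\tau_{c,k}$ queries otherwise. The algorithm needs neither $L$ nor $\nu$.

### B. Approximation Error Analysis

We first compare a single run with the gradient flow.

**Lemma 1.** *Under Assumptions 1 and 2, let $\dot{\mathbf u}_i=-\nabla f_i(\mathbf u_i)$ with $\mathbf u_i(0)=\mathbf w_0$. For every $n\ge1$,*
$$\begin{aligned}
\|\mathbb E\mathbf Y_i(n)-\mathbf u_i(T)\|&\le4\lambda\nu T/\sqrt n,\\
\|\mathbf Y_i(n)-\mathbf u_i(T)\|_{\rm ms}&\le5\nu T/\sqrt n,\\
\|\mathbf A_i(n)-\mathbf u_i(T)-T\nabla f_i(\mathbf w_0)\|_{\rm ms}&\le6\hat\lambda\nu T/\sqrt n.
\end{aligned}$$

*Proof:* See Appendix A.

The error of the aggregate is governed by three quantities:
$$\Psi_1=\frac1{M^2}\sum_{c,k}\frac1{\tau_{c,k}},\qquad
\Psi_2=\Big(\sum_c\frac{p_c}{\sqrt{\tau_{c,1}}}\Big)^2,\qquad
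\Psi_3=\sum_{c,k}\frac{p_c^2}{k^2\tau_{c,k}}.$$
Here $\Psi_1$ is the ordinary gradient noise. The term $\Psi_2$ accounts for the bias that even the fastest device of each cluster cannot see. The term $\Psi_3$ is the cost of estimating the remaining bias from few devices.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathcal E\lesssim\Psi_1+\lambda^2\Psi_2+\hat\lambda^2\Psi_3,\tag{1}$$
*and FLARE satisfies*
$$\mathcal E\lesssim\Psi_1+\lambda^2\Big(\frac1M\sum_{c,k}\tau_{c,k}^{-1/2}\Big)^2.\tag{2}$$

*Proof:* See Appendix B.

### C. Lower Bound for Arbitrary Schemes

We surround the reference trajectory of each device with nested tubes. Inside tube $j$, the loss exerts a small force with a hidden sign. The reference run travels inside all the tubes, whereas a scheme needs more than $t_j$ queries to find tube $j$. Since the tube walls are disjoint, all scales together cost only a constant factor in smoothness. This is what makes the logarithms sharp.

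The construction reduces the problem to a *disclosure game*. Let $Q=10^6$ and fix real thresholds
$$1\le t_1<\dots<t_J\le\bar\tau/2,\qquad t_{j+1}\ge Qt_j,\qquad r_j=(t_j-\tfrac12)^{-1/2}.$$
For each device $i$, fix an orthonormal basis $(\mathbf e_{i,j})_{j\le J}$ of $\mathbb R^J$. Let $(\epsilon_{i,j})$ be a random array with entries in $\{-1,0,1\}$ whose zero positions are deterministic.

A player spends queries on devices. The entry $\epsilon_{i,j}$ is disclosed once device $i$ has received more than $t_j$ queries. The player then estimates
$$\mathbf Z=\frac1M\sum_{i,j}\epsilon_{i,j}r_j\mathbf e_{i,j}.$$
Let $\mathcal R$ be the least MSE that a player can achieve under the given budget constraints.

**Lemma 2.** *There is a universal $C_0$ such that, if $d\ge C_0\ln(M\bar\tau)$, every scheme obeying the same budget constraints has $\mathcal E\gtrsim\lambda^2\mathcal R$. This holds even on convex losses satisfying Assumptions 1–3.*

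*Proof:* See Appendix C.

**Theorem 2.** *Let $d\ge C_0\ln(M\bar\tau)$ and let all budgets be at most $\bar\tau/2$. Even on convex losses satisfying Assumptions 1–3, every scheme has*
$$\mathcal E\gtrsim\Psi_1+\lambda^2\Psi_2+\lambda^2\Psi_3.\tag{3}$$
*Under random pairing, FLARE moreover has*
$$\mathcal E\gtrsim\lambda^2/\tau_{\lceil M/100\rceil}.\tag{4}$$
*If budgets up to $\bar\tau$ are allowed, (3) holds with $\mathcal E+\lambda^2/\bar\tau$ on its left side.*

*Proof:* See Appendix D.

Some restriction on the budgets is necessary in (3). If all of them equal $\bar\tau$, an independent copy of the reference round has error $O(\Psi_1)$.

**Corollary 1.** *Let Assumptions 1–3 hold, let $d\ge C_0\ln(M\bar\tau)$, and let $\tau_1\le\bar\tau/2$. Under worst-case pairing,*
$$\mathcal E^*\asymp\frac1{M^2}\sum_k\frac1{\tau_k}+\lambda^2\Big(\frac1M\sum_k\frac1{\sqrt{\tau_k}}\Big)^2.\tag{5}$$
*FLARE attains (5), with or without Assumption 3. Under random pairing,*
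$$\mathcal E^*\asymp\sum_{k=1}^M\Big(\frac1{M^2}+\frac{\lambda^2}{k^2}\Big)\frac1{\tau_k},\tag{6}$$
*and Algorithm 1 attains (6).*

*Proof:* Singleton clusters give $\Psi_3=\Psi_1$, and a single cluster gives $\Psi_2\le\Psi_3$. Apply Theorems 1 and 2. ∎

**Remark 1:** The scheduling objective of [3] is $(1/M+\gamma/M^2)\sum_k1/\tau_k$ for a constant $\gamma$. With equal budgets $\tau$, one of its two terms does not decrease with $M$. In that case, (5) and (6) both give $(1/M+\lambda^2)/\tau$. A term without speedup is thus intrinsic to imitating the reference round.

**Remark 2:** Under random pairing, unequal computing powers can restore the speedup. Take $\lambda=1$, $M\ge2$, and $\tau_k=\lceil\tau(M/k)^\beta\rceil\le\bar\tau/2$ with $\tau\ge1$. Equations (2), (4) and (6) give the following orders, with constants depending on $\beta$.

| Budget profile | FLARE | Minimax error |
|---|---|---|
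| $0\le\beta<1$ | $1/\tau$ | $1/(M^\beta\tau)$ |
| $\beta=1$ | $1/\tau$ | $\ln M/(M\tau)$ |
| $\beta>1$ | $1/\tau$ | $1/(M\tau)$ |

The gain of order $M$ is the largest possible, since the Cauchy–Schwarz inequality bounds the right side of (2) by $(1+M)\Psi_1$.

**Remark 3:** For convex losses, the restriction $LT\le1$ can be removed. All results of this paper then hold with $\lambda=\min\{LT,1\}$, as shown at the end of Appendix A.

## IV. Scheduling under a Total Computation Budget

### A. Problem Reformulation

Suppose now that only the total number of queries is limited, to an integer $N$ with $2\le N\le M\bar\tau$. The BS may select devices and distribute queries among them adaptively. Define
$$\Lambda=\frac{\min\{N,\bar\tau\}}{\max\{1,N/M\}}=\min\Big\{N,M,\bar\tau,\frac{M\bar\tau}N\Big\}.$$
Up to constants, this is the ratio of the longest to the shortest useful run.

### B. Overall Policy

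Half of the budget produces a coarse aggregate. The other half is divided equally among the levels of correction.

**Algorithm 2: Multilevel scheduling**

1. If $N\ge2M$, set $n_0=\lfloor N/(2M)\rfloor$ and average $\mathbf Y_i(n_0)$ over all devices. Otherwise, set $n_0=1$ and average $\mathbf Y_i(1)$ over $\lfloor N/2\rfloor$ independent uniform draws of $i$.
2. Let $S=\lceil\log_2\Lambda\rceil+2$. For $1\le\ell\le S$, set $n_\ell=\min\{2^\ell n_0,\bar\tau\}$ and $K_\ell=\lfloor N/(8Sn_\ell)\rfloor$.
3. For each $\ell$ with $K_\ell\ge1$, add the average of $\mathbf D_i(n_{\ell-1},n_\ell)$ over $K_\ell$ independent uniform draws of $i$.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 2 makes at most $N$ queries and has $\mathcal E\lesssim(1+\hat\lambda\ln\Lambda)^2/N$. Under Assumptions 1–3 and $d\ge C_0\ln(M\bar\tau)$,*
$$\mathcal E^*\asymp\frac{(1+\lambda\ln\Lambda)^2}{N}.\tag{7}$$
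*The lower bound holds even on convex losses.*

*Proof:* See Appendix E.

**Remark 4:** Consider deterministic budgets in $[1,\bar\tau/2]$ that are fixed in advance and sum to $N$. By (5) and Jensen's inequality, they force an error at least of order $(1+\lambda^2M)/N$. Randomized scheduling reduces $M$ to at most $\ln^2M$ in this expression. For $\lambda=1$ and $M,\bar\tau\ge N$, the minimax error (7) is of order $\ln^2N/N$, which is exactly the usual multilevel rate.

## V. Conclusion

We determined how accurately heterogeneous devices can reproduce one FedAvg round, under the stated conditions on smoothness, budgets and dimension. Learning-rate adjustment is optimal when data and computing power may be arbitrarily related. When they are paired at random, multilevel corrections are optimal and can be better by a factor of order $M$. We have not determined the sharp dependence on small $\lambda$ in (6) and (7) without Assumption 3.

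## Appendix A: Proof of Lemma 1

Rescaling the model and the losses leaves $\lambda$ and $\mathcal E$ unchanged. In all appendices we therefore take $\mathbf w_0=\mathbf0$ and $T=1$, so that $L=\lambda$ and $\eta=1/\bar\tau$. For upper bounds we take $\nu=1$. For lower bounds, it suffices to build instances whose $\nu$ is a universal constant.

Drop the index $i$, let $h=1/n$, and write the run as $\mathbf x_{l+1}=\mathbf x_l-h(\nabla f(\mathbf x_l)+\boldsymbol\zeta_l)$. The $\boldsymbol\zeta_l$ are martingale differences with $\|\boldsymbol\zeta_l\|_{\rm ms}\le1$. Then
$$\mathbf x_k=\mathbf u(kh)-h\sum_{l<k}\boldsymbol\zeta_l+\mathbf R_k,\qquad
\mathbf R_k=\sum_{l<k}\int_{lh}^{(l+1)h}\big(\nabla f(\mathbf u(t))-\nabla f(\mathbf x_l)\big)\,dt.$$
The martingale term has mean-square norm at most $\sqrt h$, and $\mathbf u$ has speed at most one. Hence
$$\|\mathbf R_k\|_{\rm ms}\le\lambda h\sum_{l<k}\big(\|\mathbf R_l\|_{\rm ms}+2\sqrt h\big).$$
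Induction gives $\|\mathbf R_k\|_{\rm ms}\le2\sqrt h\,((1+\lambda h)^k-1)\le4\lambda\sqrt h$. This proves the first two bounds.

For the third, let $\boldsymbol\zeta_l^0=\nabla f(\mathbf0;\xi_l)-\nabla f(\mathbf0)$. Then
$$\mathbf A(n)-\mathbf u(1)-\nabla f(\mathbf0)=\mathbf R_n+h\sum_{l<n}(\boldsymbol\zeta_l^0-\boldsymbol\zeta_l).$$
The summands are martingale differences of mean-square norm at most $2$. Under Assumption 3, this norm is at most $\lambda\|\mathbf x_l\|_{\rm ms}\le\lambda$. The third bound follows. ∎

For Remark 3, let $f$ be convex with arbitrary $L$, and put $\mathbf v_k=\mathbf x_k-\mathbf u(kh)$. For $t\in[kh,(k+1)h]$, monotonicity of the gradient gives
$$\langle\nabla f(\mathbf x_k)-\nabla f(\mathbf u(t)),\mathbf v_k\rangle\ge-2h.$$
Expanding the square yields $\mathbb E\|\mathbf v_{k+1}\|^2\le\mathbb E\|\mathbf v_k\|^2+9h^2$. Thus $\|\mathbf v_n\|_{\rm ms}\le3/\sqrt n$, which implies all three bounds of Lemma 1 with $\lambda=\hat\lambda=1$. Our upper bounds use smoothness only through Lemma 1. The hard instances for $LT=1$ remain valid for larger $L$.

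## Appendix B: Proof of Theorem 1

Fix a cluster $c$ and suppress its index on budgets, levels and counts. Let $\pi(k)$ be the device of rank $k$, and put
$$\beta_\ell=\frac1{K_\ell}-\frac1{M_c},\qquad
\boldsymbol\delta_{i,\ell}=\mathbb E\mathbf Y_i(2^\ell)-\mathbb E\mathbf Y_i(2^{\ell-1})\qquad(1\le\ell\le\ell_1).$$
By Lemma 1, $\|\boldsymbol\delta_{i,\ell}\|\lesssim\lambda2^{-\ell/2}$ and $\|\mathbf D_i(2^{\ell-1},2^\ell)\|_{\rm ms}\lesssim\hat\lambda2^{-\ell/2}$. Also, $2^{\ell_k}\ge\tau_k/14$.

Let $\hat{\mathbf w}_c$ be the average upload of the cluster. Telescoping gives
$$\mathbb E[\hat{\mathbf w}_c\mid\pi]=\frac1{M_c}\sum_i\mathbb E\mathbf Y_i(1)+\sum_{\ell=1}^{\ell_1}\frac1{K_\ell}\sum_{k\le K_\ell}\boldsymbol\delta_{\pi(k),\ell}.\tag{8}$$
Thus $\mathbb E\hat{\mathbf w}_c=M_c^{-1}\sum_i\mathbb E\mathbf Y_i(2^{\ell_1})$. By Lemma 1, this differs from $M_c^{-1}\sum_i\mathbb E\mathbf Y_i(\bar\tau)$ by $O(\lambda/\sqrt{\tau_1})$. Summing over clusters,
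$$\|\mathbb E\hat{\mathbf w}-\mathbb E\mathbf w\|^2\lesssim\lambda^2\Psi_2.$$

Given $\pi$, all runs are independent. Since $K_\ell\beta_\ell^2\le\beta_\ell$,
$$\operatorname{Var}(\hat{\mathbf w}_c\mid\pi)\lesssim\frac1{M_c^2}\sum_k\frac1{\tau_k}+\hat\lambda^2\sum_\ell\beta_\ell2^{-\ell}.$$

We next bound the variance of (8), which is zero if $M_c=1$. Let $(\mathbf a_i)$ and $(\mathbf b_i)$ each sum to zero, and let $K'\le K$. Sampling without replacement gives
$$\mathbb E\Big\langle\frac1K\sum_{k\le K}\mathbf a_{\pi(k)},\frac1{K'}\sum_{k\le K'}\mathbf b_{\pi(k)}\Big\rangle
=\frac{M_c-K}{K(M_c-1)}\cdot\frac1{M_c}\sum_i\langle\mathbf a_i,\mathbf b_i\rangle.$$
The covariance between levels $\ell\le\ell'$ in (8) is therefore $O(\lambda^2\beta_\ell2^{-(\ell+\ell')/2})$. Summing the geometric series in $\ell'$ bounds the variance of (8) by $O(\lambda^2\sum_\ell\beta_\ell2^{-\ell})$.

Finally, $\beta_\ell=\sum_{k=K_\ell+1}^{M_c}1/(k(k-1))$, and $k>K_\ell$ holds exactly when $\ell>\ell_k$. Hence
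$$\sum_\ell\beta_\ell2^{-\ell}\le\sum_{k=2}^{M_c}\frac{2^{-\ell_k}}{k(k-1)}\lesssim\sum_k\frac1{k^2\tau_k}.$$
The clusters are independent, so $\operatorname{Var}\hat{\mathbf w}\lesssim\Psi_1+\hat\lambda^2\Psi_3$. The reference is independent of $\hat{\mathbf w}$, and $\operatorname{Var}\mathbf w\le25/(M\bar\tau)\le25\Psi_1$. Adding the squared bias and the two variances proves (1).

For (2), condition on the pairing. Then add the biases and the variances of the FLARE runs given by Lemma 1. ∎

## Appendix C: Proof of Lemma 2

*1) The losses.* We describe one device and omit its index. Write $\mathbf x=(s,\mathbf y,\mathbf z)\in\mathbb R\times\mathbb R^m\times\mathbb R^J$, and let $z_j=\langle\mathbf e_j,\mathbf z\rangle$. Any further coordinates are unused.

Independently of each other, of other devices, and of the signs, draw
$$\boldsymbol\theta_j\sim\mathcal N(\mathbf0,10r_j^2\mathbf I/m),\qquad\boldsymbol\Theta_j=\boldsymbol\theta_1+\dots+\boldsymbol\theta_j.$$
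Call the draw *admissible* if $\|\boldsymbol\theta_j\|\le4r_j$ for all $j$. Since $r_1\le\sqrt2$ and $r_{j+1}\le10^{-3}r_j$, admissibility implies
$$\|\boldsymbol\Theta_j\|\le6,\qquad\|\boldsymbol\Theta_{j'}-\boldsymbol\Theta_j\|\le0.005\,r_j\quad(j'>j).\tag{9}$$

Fix smooth functions $\omega,\chi:\mathbb R\to[0,1]$ and $\psi:\mathbb R\to\mathbb R$ such that:

- $\omega=1$ on $[0.91,1]$ and $\omega=0$ outside $[0.9,1.1]$;
- $\chi=1$ on $(-\infty,0.8]$ and $\chi=0$ on $[0.85,\infty)$;
- $\psi(v)=v$ on $[-1,1]$ and $\psi=0$ outside $[-2,2]$.

Let $\mu=\lambda/100$, and let $\alpha\in(0,1]$ be a universal constant chosen below. Starting from $s_0=a_0=0$, define
$$s_{t+1}=(1-\eta\mu)s_t+\eta,\qquad b=s_{\bar\tau-1},\qquad a_{t+1}=(1-\eta\mu)a_t+\eta\alpha\lambda\,\omega(s_t/b).$$
For $t<\bar\tau$, the increments $s_{t+1}-s_t$ are decreasing and lie in $[0.99\eta,\eta]$. Thus $0.49\le b\le1$ and $s_t/b\ge t/(\bar\tau-1)$. At least $0.09(\bar\tau-1)$ indices $t<\bar\tau$ therefore have $\omega(s_t/b)=1$. It follows that
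$$0\le a_t\le\alpha\lambda\quad(t\le\bar\tau),\qquad a_{\bar\tau}\ge0.04\,\alpha\lambda.\tag{10}$$

Define
$$P_j(\mathbf x)=r_j^2\,\omega(s/b)\,\chi\Big(\frac{\|\mathbf y-s\boldsymbol\Theta_j\|}{br_j}\Big)\,\psi(z_j/r_j).$$
It is supported in the *tube*
$$\mathcal T_j=\{0.9b\le s\le1.1b,\ \|\mathbf y-s\boldsymbol\Theta_j\|\le0.85\,br_j\}.$$
We call $\{\|\mathbf y-s\boldsymbol\Theta_j\|<0.8\,br_j\}$ the *core* of level $j$.

The next function will cancel the force that the $P_j$ exert on $s$ along the reference run. Let $\Gamma(0)=0$ and
$$\Gamma'(s_t)=\frac{\omega'(s_t/b)\,a_t}{b}\sum_j\epsilon_j^2r_j^2\qquad(0\le t<\bar\tau).$$
Let $\Gamma'$ be linear between these points and zero outside $[0,b]$. It is continuous because $\omega'(0)=\omega'(1)=0$. Since $|a_{t+1}-a_t|\le\eta$, it is bounded and Lipschitz with universal constants. It is also deterministic, because each $\epsilon_j^2$ is.

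Let $H(0)=0$ and $H'(v)=\mu\min\{v,10\}$ for $v\ge0$. The loss is
$$f(\mathbf x)=H(|s|)+H(\|\mathbf y\|)+\sum_jr_j^2H(|z_j|/r_j)-s-\langle\boldsymbol\Theta_J,\mathbf y\rangle-\alpha\lambda\Big(\sum_j\epsilon_jP_j(\mathbf x)-\Gamma(s)\Big).$$
A mini-batch is a vector $\boldsymbol\zeta\sim\mathcal N(\mathbf0,\mathbf I/m)$, with sample loss $f(\mathbf x)-\langle\boldsymbol\zeta,\mathbf y\rangle$.

*2) Regularity.* Suppose the draw is admissible. Then $\|\nabla P_j\|=O(r_j)$ and $\|\nabla^2P_j\|=O(1)$. In its core, $P_j=r_j^2\omega(s/b)\psi(z_j/r_j)$. Its Hessian there is $O(r_j)$, apart from an $O(1)$ diagonal entry at $(z_j,z_j)$.

By (9), $\mathcal T_{j'}$ lies in the core of every level $j<j'$. Hence each point lies in a tube but outside its core for at most one level. The diagonal entries above belong to distinct coordinates, and $\sum_jr_j=O(1)$. Therefore $\sum_j\epsilon_jP_j-\Gamma$ has a bounded, $C_1$-Lipschitz gradient for a universal $C_1\ge1$. Choose $\alpha=1/(100C_1)$.

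The $H$-terms are convex and $\mu$-smooth, with a block-diagonal Hessian. On the support of $P_j$, each of $|s|$, $\|\mathbf y\|$ and $|z_j|/r_j$ is below $10$. The support of $\Gamma''$ also has $|s|<10$. So the Hessian of the last term of $f$, whose norm is at most $\mu$, involves only blocks on which the $H$-terms have Hessian $\mu\mathbf I$.

Consequently, $f$ is convex and $2\mu$-smooth. Its gradient is bounded by a universal constant, and the noise is additive. Assumptions 1–3 hold with a universal $\nu$.

*3) The reference run.* Let $\mathbf n_0=\mathbf0$ and $\mathbf n_{t+1}=(1-\eta\mu)\mathbf n_t+\eta\boldsymbol\zeta_t$, using the reference mini-batches. For $t<\bar\tau$, the vector $\mathbf n_t$ is a centered isotropic Gaussian with
$$\mathbb E\|\mathbf n_t\|^2\le\eta^2(\bar\tau-1)\le0.511\,b^2r_J^2.$$
Here we used $b\ge0.99\eta(\bar\tau-1)$ and $r_J^{-2}\le(\bar\tau-1)/2$. By the chi-square tail bound, each event $\|\mathbf n_t\|>0.75\,br_J$ has probability at most $e^{-c_0m}$, for a universal $c_0>0$. The same holds for each event $\|\boldsymbol\theta_j\|>4r_j$.

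Suppose none of these events occurs. We claim that the reference iterates are
$$\big(s_t,\ s_t\boldsymbol\Theta_J+\mathbf n_t,\ (\epsilon_jr_ja_t)_{j\le J}\big),\qquad0\le t\le\bar\tau.$$
For $t<\bar\tau$, this point lies in every core by (9). There the $P_j$ exert no force on $\mathbf y$, and $\Gamma$ cancels their force on $s$. Also, $\partial f/\partial z_j=\mu z_j-\alpha\lambda\epsilon_jr_j\omega(s_t/b)$. The claim follows by induction.

If this holds for every device, the $\mathbf z$-part of $\mathbf w$ equals $a_{\bar\tau}\mathbf Z$.

*4) What the scheme observes.* Run the scheme against a censored oracle. This oracle answers the $q$-th query to a device after deleting every $P_j$ with $t_j\ge q$ from that device's loss. Call the query *premature* if it lies in one of the corresponding tubes. If the censored run has no premature query, it coincides with the true run.

Fix a device, a level $j$, and an index $q\le t_j$. Number the mini-batches of this device in order of first use. Condition on all randomness except these mini-batches and this device's $\boldsymbol\theta_j$.

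The first $q-1$ answers of the device involve only functions $P_{j'}$ with $j'<j$, and these do not depend on $\boldsymbol\theta_j$. The existence and location of its $q$-th query are therefore determined by $(\boldsymbol\theta_j+\boldsymbol\zeta_l)_{1\le l<q}$. Given these vectors, $\boldsymbol\theta_j$ is Gaussian with covariance $v\mathbf I/m$, where
$$v^{-1}=r_j^{-2}/10+q-1\le1.1\,r_j^{-2}.$$

The query can lie in $\mathcal T_j$ only if $\boldsymbol\theta_j$ lies in a ball of radius $(0.85/0.9)r_j$ determined by the conditioning. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure [19]. The probability is thus at most that of a chi-square variable with $m$ degrees of freedom being at most $0.982m$. This is at most $e^{-c_0m}$, after decreasing $c_0$ if necessary.

*5) Conclusion.* Let $\mathcal G$ be the event that none of the bad events of Steps 3 and 4 occurs on any device. There are at most $3(M\bar\tau)^2$ of them. We may therefore choose $m=O(\ln(M\bar\tau))$ so that
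$$\Pr(\mathcal G^c)\le\frac1{16M\bar\tau}.$$
Since $J=O(\ln\bar\tau)$, the construction fits in dimension $C_0\ln(M\bar\tau)$.

A player of the disclosure game can simulate the censored run by drawing the Gaussian vectors privately. The player divides the $\mathbf z$-part of the output by $a_{\bar\tau}$ and projects it onto the ball of radius $2$, which contains $\mathbf Z$. Call the result $\hat{\mathbf Z}$. The worst-case MSE of the scheme over admissible instances is at least
$$a_{\bar\tau}^2\,\mathbb E\big[\|\hat{\mathbf Z}-\mathbf Z\|^2\mathbf1_{\mathcal G}\big]\ge a_{\bar\tau}^2\Big(\mathcal R-\frac1{M\bar\tau}\Big).$$

Every scheme also has $\mathcal E\gtrsim1/(M\bar\tau)$, because this is the variance of the reference on zero losses with unit additive noise. Combining the two bounds with (10) gives $\mathcal E\gtrsim\lambda^2\mathcal R$. ∎

## Appendix D: Proof of Theorem 2

It suffices to bound $\mathcal E$ from below by each term separately.

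*1) The term $\Psi_1$.* Let $f_i(\mathbf x)=-\vartheta_ix_1$, with standard Gaussian gradient noise in the first coordinate. Draw the $\vartheta_i$ independently from the density $\cos^2(\pi\vartheta/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. By the van Trees inequality [20], every estimator of $\vartheta_i$ from $n$ independent $\mathcal N(\vartheta_i,1)$ observations has Bayes MSE at least $1/(n+\pi^2)$.

Condition on the pairing, and reveal as many observations from each device as its budget allows. The posteriors are independent. The first coordinate of $\mathbf w$ is $M^{-1}\sum_i\vartheta_i$ plus independent centered noise. The MSE is therefore at least
$$\frac1{M^2}\sum_{c,k}\frac1{\tau_{c,k}+\pi^2}\ge\frac{\Psi_1}{11}.$$

*2) The term $\Psi_2$.* Take $t_j=(\bar\tau/2)Q^{j-J}$, with $J$ maximal subject to $t_1\ge1$. Let $j(c,k)$ be the least $j$ with $t_j\ge\tau_{c,k}$. Then $t_{j(c,k)}\le Q\tau_{c,k}$.

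Draw one uniform sign $\epsilon$. For each device $i$ of cluster $c$, set $\epsilon_{i,j(c,1)}=\epsilon$ and set its other entries to zero. Choose the bases so that $\mathbf e_{i,j(c,1)}$ is the same vector for all devices. The sign is never disclosed, so
$$\mathcal R=\Big(\sum_cp_cr_{j(c,1)}\Big)^2\ge\frac{\Psi_2}Q.$$
Lemma 2 gives $\mathcal E\gtrsim\lambda^2\Psi_2$.

*3) The term $\Psi_3$.* Keep the thresholds and use the standard basis for all devices. Draw independent uniform variables $U_{c,j}\in[0,1]$. Given these, let the signs be independent, with $\Pr(\epsilon_{i,j}=1)=U_{c,j}=1-\Pr(\epsilon_{i,j}=-1)$ for $i$ in cluster $c$.

Let $X_{c,j}$ be the number of signs disclosed in cluster $c$ at level $j$, and let $\mathcal H$ be the player's final information. Each choice of the player depends only on earlier disclosures and independent randomness. Adaptivity therefore adds no factor involving unknown quantities to the likelihood.

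Given $\mathcal H$, different pairs $(c,j)$ thus remain independent, and $U_{c,j}$ has a beta law whose parameters sum to $X_{c,j}+2$. For such a law,
$$\operatorname{Var}(U_{c,j}\mid\mathcal H)=\frac{\mathbb E[U_{c,j}(1-U_{c,j})\mid\mathcal H]}{X_{c,j}+2}.$$
Given also $U_{c,j}$, the sum of the undisclosed signs has mean $(M_c-X_{c,j})(2U_{c,j}-1)$. By the law of total variance and $r_j^2\ge1/t_j$, the player's MSE is at least
$$\mathbb E\sum_{c,j}\frac{p_c^2}{t_j}\Big(1-\frac{X_{c,j}}{M_c}\Big)^2\frac{4U_{c,j}(1-U_{c,j})}{X_{c,j}+2}.\tag{11}$$

We have $X_{c,j}\le\bar X_{c,j}:=|\{k:\tau_{c,k}>t_j\}|$. Consider the ranks $k\le M_c/2$ with $j(c,k)=j$. Each satisfies $\bar X_{c,j}<k\le M_c/2$. If such a rank exists, the $(c,j)$ term of (11) is at least
$$\frac{p_c^2}{6t_j(\bar X_{c,j}+2)}.$$
The contribution of these ranks to $\Psi_3$ is at most
$$\frac{Qp_c^2}{t_j}\sum_{k>\bar X_{c,j}}\frac1{k^2}\le\frac{4Qp_c^2}{t_j(\bar X_{c,j}+2)}.$$
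The ranks $k>M_c/2$ contribute at most $4\Psi_1$ in total. Hence $\Psi_3\le24Q\mathcal R+4\Psi_1$. Lemma 2 and Step 1 complete the proof of (3).

If some budgets exceed $\bar\tau/2$, set all entries of their clusters to zero in Step 2, and omit their ranks from the comparison in Step 3. This loses at most $\sqrt{2/\bar\tau}$ from $\sqrt{\Psi_2}$ and at most $4/\bar\tau$ from $\Psi_3$. The last assertion of the theorem follows.

*4) The bound for FLARE.* Use the construction of Appendix C with $J=1$, $t_1=\tau_{\lceil M/100\rceil}$, the standard basis, and all signs equal to $1$. On $\mathcal G$, a device with budget at most $t_1$ makes no query in its tube, so it returns $z_1=0$.

Fewer than $M/100$ devices remain. With step size $h\le1$, each updates
$$z_1\leftarrow(1-h\mu)z_1+h\alpha\lambda r_1\,\omega\chi,\qquad\omega\chi\in[0,1],$$
and so returns $z_1\le\alpha\lambda r_1$. The FLARE aggregate thus has $z_1\le0.01\alpha\lambda r_1$. By (10), the reference has $z_1\ge0.04\alpha\lambda r_1$. Since $\Pr(\mathcal G)\ge1/2$, this proves (4). ∎

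## Appendix E: Proof of Theorem 3

*1) Upper bound.* Step 1 of Algorithm 2 costs at most $N/2$ queries. Its variance is $O(1/N)$, by Lemma 1 if $N\ge2M$ and by $\|\mathbf Y_i(1)\|_{\rm ms}\le1$ otherwise.

Each level that is used costs at most $4n_\ell K_\ell\le N/(2S)$ queries. By Lemma 1, its variance is $O(\hat\lambda^2/(n_\ell K_\ell))=O(\hat\lambda^2S/N)$. The total cost is therefore at most $N$. The levels are independent, so the total variance is $O((1+\hat\lambda^2S^2)/N)$.

The levels used form an initial segment. By telescoping, the output has mean $M^{-1}\sum_i\mathbb E\mathbf Y_i(n^*)$, where $n^*$ is the longest run length used. If $n^*=\bar\tau$, there is no bias.

Suppose instead that $n^*<\bar\tau$. Since $n_0\ge\max\{1,N/M\}/4$, we have $n_S\ge\min\{N,\bar\tau\}$. Hence level $S$ is unused. The first unused level gives $2n^*>N/(8S)$, so Lemma 1 bounds the squared bias by $O(\lambda^2S/N)$.

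Finally, $\operatorname{Var}\mathbf w\le25/(M\bar\tau)\le25/N$. Adding these terms proves the upper bound.

*2) Lower bound.* Use the linear losses of Appendix D with one common $\vartheta$. A scheme sees at most $N$ independent observations of it, so $\mathcal E\gtrsim1/N$. This suffices when $\Lambda<4$.

For $\Lambda\ge4$, choose
$$t_j=\max\{1,2N/M\}\,Q^{j-1},\qquad J=1+\lfloor\log_Q(\Lambda/4)\rfloor\gtrsim\ln\Lambda.$$
Then $t_J\le\min\{N,\bar\tau/2\}$. Use the prior of Step 3 of Appendix D with a single cluster. The derivation of (11) holds for any thresholds and any adaptive player, so it applies here.

In every run, $X_j\le N/t_j\le M/2$. Moreover, the thresholds passed by a device with $q$ queries sum to at most $2q$. Hence
$$\sum_jt_j(X_j+2)\le2N+4N=6N.$$
By (11), the Cauchy–Schwarz inequality and Jensen's inequality, every player has MSE at least
$$\mathbb E\sum_j\frac{U_j(1-U_j)}{t_j(X_j+2)}
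\ge\frac1{6N}\,\mathbb E\Big(\sum_j\sqrt{U_j(1-U_j)}\Big)^2
\ge\frac{(\pi J/8)^2}{6N}.$$
Lemma 2 gives $\mathcal E\gtrsim\lambda^2\ln^2\Lambda/N$. Together with $\mathcal E\gtrsim1/N$, this proves (7). ∎
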